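# Learning Optimal Rankings from Clicks, without the Factor 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

When a ranking algorithm settles for a $1-1/e$ fraction of the best revenue, is it short of data, or only of time? How many users must it see before it knows the value of every page it could display? For general monotone submodular rewards it must see exponentially many. We show that click models require far fewer. We give one algorithm that estimates the value of every page to within $\varepsilon$, for any population of users, from bandit feedback and without showing any ad twice on a page. With $n$ ads, $K$ positions and $m$ unknown types of Markovian users, it needs $\mathrm{poly}(m)\,n^{O(\log(K/\varepsilon))}$ impressions, and $n^{\Omega(\log(1/\varepsilon))}$ are necessary. With no assumption on the population it needs $\exp(\tilde O(n^{1/3}))$, although every nonadaptive method, including approximate inclusion–exclusion, needs $\exp(\Omega(\sqrt n))$. Both upper bounds extend to regret against the exactly optimal page when users arrive in an adversarial order.

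## 1 Introduction

Suppose a search engine repeatedly fills $K$ positions with ads, and each user reads down the page until some ad makes her stop. Users have different interests, so a good page is a diverse one. Radlinski *et al.* [22] and Golovin, Krause and Streeter [10] treat this problem by observing that the number of clicks is a monotone submodular function of the page. Their algorithms compete with a $1-1/e$ fraction of the best page's reward.

There are two reasons to accept this discount. The first is that improving on it is NP-hard [7]. The second, invoked in [10], is that improving on it takes exponentially many evaluations of the reward function [19, 20]. Under bandit feedback the second obstacle is the more serious. A good solver may cope with an NP-hard problem, but every evaluation has to be paid for with real users. However, that lower bound concerns general submodular functions. We ask whether it applies to the two applications of [10], ad display to Markovian users and blog ranking.

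It does not. The reason is that the rewards of short pages can certify that two sets of ads appeal to the same users, and such a fact remains true when more ads are added. We turn this observation into a learning algorithm.

Our contributions are: (*i*) an algorithm, SPLITPROBE, that learns the value of every page from a number of impressions polynomial in the *approximate rank* of the population, (*ii*) a corresponding bound on undiscounted regret against adversarial sequences of users, and (*iii*) quasi-polynomial bounds for ad display and blog ranking, a matching lower bound for ad display at small $\varepsilon$, and an $\exp(\tilde O(n^{1/3}))$ bound for arbitrary users. All results count impressions. Our algorithms are not computationally efficient, and by [7] they cannot run in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 2 The ranking problem

We have a set $\mathcal A$ of $n$ ads and $K$ positions, where $2\le K\le n$. A *page* $S=(a_1,\dots,a_K)$ puts an ad or a blank in each position, and uses no ad twice. Let $S_{<k}$ be the set of ads above position $k$.

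A *user* $u$ has a *stop set* $X_u\subseteq\mathcal A$ and payoffs $r_u(a,k)\in[0,1]$, which are zero unless $a\in X_u$. She stops at the first ad of $X_u$ on the page, and we collect the corresponding payoff. For $R\subseteq\mathcal A$, let $z_R(u)$ be $1$ if $X_u\cap R=\emptyset$ and $0$ otherwise. Note that $z_Rz_{R'}=z_{R\cup R'}$. A *population* $\mu$ is a distribution over users, and the value of a page is

$$f_\mu(S)=\sum_{k=1}^K \mathbb E_\mu\left[r_u(a_k,k)\,z_{S_{<k}}(u)\right]\in[0,1]. \tag{2.1}$$

An *impression* shows a page to a fresh user and reveals only the payoff collected.

**The Offline Problem.** Users are drawn independently from an unknown $\mu$. We seek a function $\hat f$ with $|\hat f(S)-f_\mu(S)|\le\varepsilon$ for every page $S$. A maximizer of $\hat f$ is then within $2\varepsilon$ of optimal. For general submodular rewards this is out of reach.

**Theorem 1** ([19, 20]). *Fix $\varepsilon>0$. Maximizing a monotone submodular function to within a factor $1-1/e+\varepsilon$, under a cardinality or an assignment constraint, takes exponentially many evaluations in the worst case.*

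**The Online Problem.** An adversary fixes populations $\mu_1,\dots,\mu_T$ in advance. On round $t$ we show a page $S_t$ to a user drawn independently from $\mu_t$. Our *regret* carries no discount:

$$\max_S\sum_{t=1}^T f_{\mu_t}(S)-\mathbb E\left[\sum_{t=1}^T f_{\mu_t}(S_t)\right].$$

**Subsumed Models.** If $r_u(a,k)=1$ for all $a\in X_u$, we obtain the model of [22], and $f_\mu$ is an arbitrary normalized coverage function. In the Markovian model of [10, §5.2], each type of user has a click probability for every ad and an abandonment probability for every position. Toss all these coins in advance. Then $X_u$ is the set of ads she would click on, and her payoffs vanish below the position where she abandons the page. (If an ad may be repeated, treat its copies as different ads.) Bids and position discounts simply scale the payoffs. An ad that drives a user away, as in [1], belongs to her stop set and has payoff zero. With these last features $f_\mu$ need not be monotone or submodular.

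## 3 An algorithm for the offline problem

### 3.1 Approximate inclusion–exclusion

The classical approach, due to Linial and Nisan [17], rests on the following fact.

> $(\ast)$ For every $r\ge1$ and $\delta\in(0,1)$ there is a polynomial $p$ of degree $O(\sqrt r\log(2/\delta))$ with $p(0)=1$ and $|p(j)|\le\delta$ for $j=1,\dots,r$.

One may take $p(x)=T_d(1+\frac{1-x}{r})/T_d(1+\frac1r)$, where $T_d$ is a Chebyshev polynomial. With $r=K$, the function $p(|X_u\cap R|)$ approximates $z_R$ and is a linear combination of functions $z_A$ with $|A|\le d$. It therefore suffices to measure all pages with $\tilde O(\sqrt K)$ ads, at a cost of $n^{\tilde O(\sqrt K)}$ impressions.

No method that chooses its pages in advance does much better, even for Markovian users.

**Proposition 2.** *Let $n=2K$. Suppose an algorithm chooses its pages nonadaptively and, with probability at least $2/3$, solves the offline problem with $\varepsilon=1/8$ for every Markovian population with at most $K+1$ types. Then it uses $\exp(\Omega(\sqrt n))$ impressions.*

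The proof is in Appendix A.

### 3.2 An adaptive algorithm

The cost of our algorithm depends on the following quantity. Let $\|g\|_\mu=(\mathbb E_\mu[g^2])^{1/2}$. The *approximate rank* $\mathrm{rank}_\delta(\mu)$ is the least $D\ge1$ such that some subspace of $L_2(\mu)$ of dimension at most $D$ lies within distance $\delta$ of every $z_R$ with $|R|\le K$. Conditional expectation given $X_u$ is a linear contraction that fixes each $z_R$. Hence the rank depends only on the law of $X_u$, and we may bound it using functions of hidden variables such as the user's type. The algorithm knows neither the subspace nor $D$.

Let $h_1=0$ and $h_k=\lfloor (k-2)/2\rfloor$ for $k\ge2$, and put $e_k=k-1-2h_k$. Thus $e_k\in\{1,2\}$ for $k\geq 2$. We split the positions above $k$ into a *first half* $1,\dots,h_k$, a *second half* $h_k+1,\dots,2h_k$, and $e_k$ leftover positions. A *$k$-segment* of a page is the set of ads in an initial portion of either half.

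For each $k$, the algorithm keeps a family $B_k$ of sets of size at most $h_k$. Call $U$ a *$k$-union* if $U=R\cup R'\cup E$ with $R,R'\in B_k$ and $|E|\le e_k$. Then $|U|\le k-1$. Let $\langle U\rangle$ be the page that lists $U$ at the top, in a fixed order, and is otherwise blank. The *probes* are the pages $\langle U\rangle$ and $\langle U\rangle+(a,k)$, over all $k$, all $k$-unions $U$ and all ads $a\notin U$, where the second page also has $a$ in position $k$. If every $|B_k|\le N$, there are at most $2Kn^3N^2$ probes.

---

**Algorithm:** SPLITPROBE

**Input:** accuracy $\varepsilon\in(0,1)$, failure probability $\gamma\in(0,1)$

Set $\sigma:=\varepsilon/(5K^2)$, and $B_k:=\{\emptyset\}$ for all $k$. For passes $i=1,2,\dots$:

1. Set $\eta_i:=\sigma^2/(4Ki)$, and let $\mathcal Q$ be the current set of probes.
2. Show each $P\in\mathcal Q$ to $\lceil\eta_i^{-2}\ln(4i^2|\mathcal Q|/\gamma)\rceil$ users, and let $y(P)$ be the average payoff.
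3. Let $\mathcal C$ be the set of all populations $\mu'$ with $|f_{\mu'}(P)-y(P)|\le\eta_i$ for every $P\in\mathcal Q$.
4. If two members of $\mathcal C$ differ by more than $\varepsilon$ on some page $S$, pick one such $S$ and add its $k$-segments to $B_k$, for every $k$. Otherwise **return** $f_{\mu'}$ for any $\mu'\in\mathcal C$ (or $0$, if $\mathcal C$ is empty).

---

The set $\mathcal C$ is not restricted to populations of low rank, so the correctness of the answer rests on no structural assumption. Step 4 can be carried out by linear programs of exponential size, because every $f_{\mu'}$ is a mixture of the reward functions of users with payoffs in $\{0,1\}$.

**Theorem 3.** *Let $\mu$ be any population, and let $D=\mathrm{rank}_{\varepsilon/(10K^2)}(\mu)$. With probability at least $1-\gamma$, SPLITPROBE returns a function within $\varepsilon$ of $f_\mu$ on every page, after $\mathrm{poly}(D,n,1/\varepsilon,\log(1/\gamma))$ impressions.*

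Say that a set $A$ is *spanned* by a family $B$ if there are coefficients with

$$\sum_{R\in B}c_R^2\le1\qquad\text{and}\qquad\Big\|z_A-\sum_{R\in B}c_Rz_R\Big\|_\mu\le\sigma .$$

This notion refers to the true population and is used only in the analysis. We prove the theorem from two lemmas. Lemma 4 shows that any page whose value is still in doubt has an unspanned segment. Lemma 5 shows that unspanned sets soon run out.

**Lemma 4.** *Suppose $|B_k|\le N$ for all $k$, and let $\eta=\sigma^2/(4N)$. Let $\mu'$ be any population with $|f_{\mu'}(P)-f_\mu(P)|\le2\eta$ for every probe $P$. If, for every $k$, each $k$-segment of $S$ is spanned by $B_k$, then $|f_{\mu'}(S)-f_\mu(S)|\le\varepsilon$.*

*Proof.* Fix a position $k$ holding an ad $a$, and write $h=h_k$. For a function $g$ of the stop set, define

$$L(g)=\mathbb E_\mu[r_u(a,k)\,g],\qquad L'(g)=\mathbb E_{\mu'}[r_u(a,k)\,g].$$

Both are integrals against nonnegative measures of mass at most 1, and $L(g^2)\le\|g\|_\mu^2$. Let $U$ be a $k$-union. If $a\in U$, then $L(z_U)=L'(z_U)=0$. Otherwise $L(z_U)=f_\mu(\langle U\rangle+(a,k))-f_\mu(\langle U\rangle)$, and likewise for $L'$. In either case,

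$$|L(z_U)-L'(z_U)|\le4\eta. \tag{3.1}$$

We proceed in two steps: (*i*) the approximation to each half under $\mu$ is also valid under $\mu'$, and (*ii*) the product of the two approximations is determined by the probes.

For the first step, let $b_1,\dots,b_\ell$ be the ads in one half of $S$, in order, so that $\ell\le h$. Let $A_j=\{b_1,\dots,b_j\}$. Put $w_0=z_\emptyset=1$, and for $j\ge1$ let $w_j$ be a combination witnessing that $A_j$ is spanned. The coefficients of each $w_j$ have absolute sum at most $\sqrt N$. Define $\rho_j=z_{\{b_j\}}w_{j-1}-w_j$. Then, for every stop set,

$$z_{A_j}-w_j=z_{\{b_j\}}\,(z_{A_{j-1}}-w_{j-1})+\rho_j. \tag{3.2}$$

Solving for $\rho_j$ gives $\|\rho_j\|_\mu\le2\sigma$, so $L(\rho_j^2)\le4\sigma^2$. Now $\rho_j^2$ is a combination of functions $z_U$ for $k$-unions $U$, with coefficients of absolute sum at most $4N$. By (3.1),

$$L'(\rho_j^2)\le4\sigma^2+16N\eta=8\sigma^2 .$$

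Apply the triangle inequality to (3.2) in each of the seminorms $L(g^2)^{1/2}$ and $L'(g^2)^{1/2}$. Multiplication by $z_{\{b_j\}}$ increases neither. By induction on $j$, the function $z_{A_\ell}-w_\ell$ has size at most $\tau:=3h\sigma\le1$ in both.

For the second step, write $S_{<k}=A\cup A'\cup E$, where $A$ and $A'$ are the two halves and $E$ is the leftover set. Let $w$ and $w'$ be the approximations just obtained, and let $\xi=z_A-w$ and $\xi'=z_{A'}-w'$. Then

$$z_{S_{<k}}-ww'z_E=z_E\,(z_A\xi'+z_{A'}\xi-\xi\xi').$$

By Cauchy–Schwarz, both $L$ and $L'$ give the right side absolute value at most $2\tau+\tau^2\le3\tau$. The function $ww'z_E$ is again a combination over $k$-unions, with coefficients of absolute sum at most $N$. So $L$ and $L'$ differ on it by at most $4N\eta=\sigma^2$. Altogether,

$$|L(z_{S_{<k}})-L'(z_{S_{<k}})|\le18h\sigma+\sigma^2\le(9(k-1)+1)\,\sigma .$$

Summing over $k$ in (2.1) gives at most $5K^2\sigma=\varepsilon$. □

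It matters here that $\sigma$ does not depend on $N$. In our applications the rank grows much faster than $1/\sigma$, so a loss of even $\sqrt N$ in the approximation error would make the argument circular.

**Lemma 5.** *Let $D\ge\mathrm{rank}_{\sigma/2}(\mu)$. Suppose $A_1,\dots,A_M$ have size at most $K$, and no $A_i$ is spanned by $\{A_1,\dots,A_{i-1}\}$. Then $M\le9D\ln(3/\sigma)$.*

*Proof.* We may assume $M>D$. Let $G$ be the Gram matrix of $z_{A_1},\dots,z_{A_M}$ in $L_2(\mu)$. Then $I+G/\sigma^2$ is the Gram matrix of the vectors $(z_{A_i}/\sigma,\mathbf e_i)\in L_2(\mu)\oplus\mathbb R^M$, where $\mathbf e_i$ is the $i$th unit vector. The squared distance from the $i$th vector to the span of its predecessors is

$$1+\min_c\Big\{\sum_{j<i}c_j^2+\sigma^{-2}\Big\|z_{A_i}-\sum_{j<i}c_jz_{A_j}\Big\|_\mu^2\Big\}\ \ge\ 2 .$$

Hence $\det(I+G/\sigma^2)\ge2^M$.

On the other hand, the largest $D$ eigenvalues of $G$ sum to at most $\operatorname{tr}G\le M$. The remaining ones sum to the least total squared distance from the $z_{A_i}$ to a subspace of dimension at most $D$, which is at most $M\sigma^2/4$. With $x=M/D$, concavity of the logarithm gives

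$$x\ln2\ \le\ \ln(1+x/\sigma^2)+\frac x4\ \le\ \ln(5/\sigma^2)+\frac x5+\frac x4 .$$

Thus $0.24\,x\le2\ln(3/\sigma)$, which proves the lemma. □

*Proof of Theorem 3.* Call a run *accurate for $\mu$* if $\mu\in\mathcal C$ in every pass. By Hoeffding's inequality, this fails with probability at most $\sum_i\gamma/(2i^2)<\gamma$. An accurate run can only return a correct answer.

Each pass adds at most $K$ sets to each family, so $|B_k|\le Ki$ in pass $i$. If that pass selects a page $S$, two members of $\mathcal C$ differ by more than $\varepsilon$ on $S$. We claim that some $k$-segment of $S$ is not spanned by $B_k$. Otherwise the proof of Lemma 4 applies to both members, with the same functions $w,w'$. For each member, the $k$th term of (2.1) is within $3\tau$ of that member's value on $ww'z_E$. These two values differ by at most $\sigma^2$, because the members agree to within $2\eta_i$ on all probes. Summing as before, the members differ by at most $\varepsilon$ on $S$, a contradiction.

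The unspanned segment is added to $B_k$. By Lemma 5 this can happen at most $9D\ln(3/\sigma)$ times for each $k$. Therefore

$$\text{an accurate run returns within }J:=\lfloor9KD\ln(3/\sigma)\rfloor+1\text{ passes.} \tag{3.3}$$

Each pass uses at most $2K^3n^3J^2$ probes, at tolerance at least $\eta_J$. The total is $\tilde O(n^3K^{18}D^5/\varepsilon^4)$ impressions. □

We have made no attempt to optimize this polynomial.

## 4 Online learning of rankings

An adversary can change the population between passes, so we cannot run SPLITPROBE directly. We instead run it on the predictions of a Bayesian learner, where it shows that if each page is individually predictable, then all pages are predictable simultaneously. The passage from such a statement to adversarial regret follows the information-theoretic method of [3, 15, 24].

**Theorem 6.** *Let $\varepsilon\in(0,1)$, and let $\mathcal M_1,\dots,\mathcal M_M$ be convex sets of populations, all of whose members satisfy $\mathrm{rank}_{\varepsilon/(10K^2)}\le D$. For each $T$ there is an algorithm that, whenever $\mu_1,\dots,\mu_T$ lie in a single unknown $\mathcal M_j$, has regret at most*

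$$3\varepsilon T+\mathrm{poly}(D,n,1/\varepsilon)\,(1+\ln M).$$

*Proof.* Replace each observed payoff by a random bit with that mean. There are then finitely many deterministic strategies. By the minimax theorem, it suffices to bound the expected regret against each known, finitely supported prior over $(j,\mu_1,\dots,\mu_T)$.

Let $O$ be the best page for the sequence, and let $Z=(j,O)$. The entropy of $Z$ is at most $H=\ln M+K\ln(n+1)$. Take $J$ from (3.3), and put $q=2K^3n^3J^2$ and $v=\varepsilon\eta_J^2/q$.

Fix a round $t$ and condition on the history. Let $f_Z=\mathbb E[f_{\mu_t}\mid Z]$ and $\bar f=\mathbb E[f_Z]$. By convexity, $f_Z$ is the value function of a population in $\mathcal M_j$. Our strategy is as follows. If some page has $\operatorname{Var}(f_Z(S))>v$, we *explore* by showing it. Otherwise we *exploit* by showing a maximizer of $\bar f$.

Given $Z$, the bit observed on page $S$ has mean $f_Z(S)$. By Pinsker's inequality, its mutual information with $Z$ is at least $2\operatorname{Var}(f_Z(S))$. The chain rule then bounds the expected number of exploring rounds by $H/(2v)$.

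Now consider an exploiting round. Simulate at most $J$ passes of SPLITPROBE, using the answers $y(P)=\bar f(P)$ and breaking ties deterministically. The probe sets are nested, so the simulation uses at most $q$ pages, and these do not depend on $Z$. Call $Z$ *typical* if $f_Z$ is within $\eta_J$ of $\bar f$ on all of them. By Chebyshev's inequality, $Z$ is atypical with probability at most $qv/\eta_J^2=\varepsilon$.

In particular, a typical value exists. The simulated run is accurate for its population, so by (3.3) the run returns. In the last pass, $\mathcal C$ contains the population of every typical value. Hence any two typical functions $f_Z$ are within $\varepsilon$ on every page, and each of them satisfies $f_Z\le\bar f+2\varepsilon$ everywhere. It follows that

$$\mathbb E[f_{\mu_t}(O)]=\mathbb E[f_Z(O)]\le\max_S\bar f(S)+3\varepsilon .$$

So an exploiting round has expected regret at most $3\varepsilon$, and the total is at most $3\varepsilon T+H/(2v)$. □

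## 5 Applications

It remains to bound the approximate rank. We do so for the two applications of [10], and then for arbitrary users. Throughout, $\varepsilon,\delta\le1/2$ and the failure probability is a fixed constant.

### 5.1 Online ad display

Consider Markovian users of $m$ types. We assume nothing about the frequencies of the types or about how well they are separated.

**Theorem 7.** *Such a population has $\mathrm{rank}_\delta\le m(n+1)^{\lceil2\log_2(1/\delta)\rceil}$. Consequently SPLITPROBE needs $\mathrm{poly}(m)\,n^{O(\log(K/\varepsilon))}$ impressions. If the adversary chooses both the $m$ types and their order of arrival, then for $T\ge2$ there is an algorithm with regret at most*

$$\varepsilon T+\mathrm{poly}(m)\,n^{O(\log(K/\varepsilon))}\log T .$$

*Proof.* Condition on the type $\theta$. The variables $z_{\{a\}}$ are then independent, with means $x_a$, say. The expansion

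$$z_R=\sum_{A\subseteq R}\ \prod_{a\in R\setminus A}x_a\ \prod_{a\in A}(z_{\{a\}}-x_a)$$

is orthogonal, and its terms have squared norms $W_A=\prod_{R\setminus A}x_a^2\prod_{A}x_a(1-x_a)$. Observe that

$$\sum_{A\subseteq R}2^{|A|}W_A=\prod_{a\in R}x_a(2-x_a)\le1 .$$

So deleting the terms with $|A|>d:=\lceil2\log_2(1/\delta)\rceil$ causes squared error at most $\delta^2$, for every type. What remains lies in the span of the functions $\mathbf 1[\theta=j]\,z_A$ with $j\le m$ and $|A|\le d$. This proves the rank bound, and Theorem 3 gives the offline bound.

For the online bound, round all click probabilities down to multiples of $1/(nT^2)$. The original and rounded sequences of users can be coupled to coincide with probability at least $1-1/T$, so the regret changes by at most 2. For each $m$-tuple of rounded click vectors, form the class of populations whose stop set is distributed as a mixture of the corresponding $m$ product laws. These classes are convex, and there are at most $(nT^2+1)^{mn}$ of them. Apply Theorem 6 with $\varepsilon/3$. □

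The logarithm in the exponent cannot be removed.

**Theorem 8.** *Let $2\le j\le K$ and $T\le\frac12\binom nj$. For every algorithm there is a fixed Markovian population with $2^{j-1}$ types on which its regret is at least $2^{-j-1}T$.*

The proof, a planted parity construction, is in Appendix A. Taking $\varepsilon=2^{-j-2}$ and $n\ge1/\varepsilon$, we see that $n^{\Omega(\log(1/\varepsilon))}$ rounds must pass before the average regret falls to $\varepsilon$. The exponent in Theorem 7 is therefore optimal up to a constant factor for $2^{-K}\le\varepsilon\le1/K$.

### 5.2 Ranking blogs

Here an information cascade plays the role of a user. Its stop set consists of the blogs it reaches, and the payoff for detecting it is discounted by position. If there are only $m$ possible cascades, the rank is at most $m$ and Theorem 3 gives a polynomial bound.

Random cascades, however, can take exponentially many shapes. Suppose each blog starts a story independently, each link transmits it independently, and the story spreads for a constant number of steps. The network and the probabilities are unknown. The stop set is then computed by a shallow circuit, and this alone bounds the rank.

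**Theorem 9.** *Fix $d$. Suppose the indicator vector of $X_u$ is computed from at most $s$ independent coins, of arbitrary biases, by an unbounded fan-in AND/OR/NOT circuit of depth $d$ and size at most $s$, where $s\ge n$. Then $\mathrm{rank}_\delta\le\exp(O(\log^{d+4}(s/\delta)))$, and SPLITPROBE needs $\exp(O(\log^{d+4}(s/\varepsilon)))$ impressions.*

We derive this in Appendix A from the theorem of Linial, Mansour and Nisan [16]. The learner never observes the coins. The result also covers users who have independent hidden interests in many topics and may click on any ad related to one of them.

### 5.3 Arbitrary users

Finally we drop all assumptions on the population.

**Theorem 10.** *Every population has $\mathrm{rank}_\delta\le n^{O(n^{1/3}\log(1/\delta))}$. Consequently SPLITPROBE needs $n^{O(n^{1/3}\log(n/\varepsilon))}$ impressions, and there is an algorithm with regret at most $\varepsilon T+n^{O(n^{1/3}\log(n/\varepsilon))}$ on every sequence of users.*

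The rank bound, proved in Appendix A, adapts the splitting argument that Diakonikolas, Kane and Ren [6] used for agnostic learning of disjunctions. Taking $K=n$, every normalized coverage function can be learned to any fixed additive accuracy, on *all* sets, from $\exp(\tilde O(n^{1/3}))$ noisy evaluations. By Proposition 2, this is impossible without adaptivity.

## 6 Related Work

The online algorithms of [10, 22, 25] are efficient, but compete with a constant fraction of the optimum. Undiscounted regret bounds are known for the cascade model and its relatives [13, 14], where the best list is obtained by sorting ads by attractiveness. A mixture of user types has no such structure.

For hidden types, the closest work is that of Kwon *et al.* [12] on episodic latent bandits. Their learner sees a reward after every action, may repeat actions, and competes with adaptive policies. In our notation, their sample bound is exponential in $\min(m,K)$. Theorem 7 concerns a more special reward, but uses weaker feedback and is polynomial in $m$ and quasi-polynomial in $K$.

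Chakrabarty and Huang [4] reconstruct a coverage function on a universe of size $m$ from $O(mn)$ exact evaluations, on sets of unrestricted size. A single Markovian type can already require a universe of size $2^n$. For noisy evaluations and unbounded universes, the best earlier bound we know is the one in §3.1, from [17]. Gupta *et al.* [11] reduce the estimation of all disjunctions to agnostic learning in the statistical query model, for which [6] gives an $\exp(\tilde O(n^{1/3}))$ algorithm. That route uses general statistics of the user's entire stop set. Theorem 10 needs only the values of pages.

Several of our tools have precedents. The principle that a vanishing second moment gives an identity which can be multiplied through underlies the flat extension theorem of Curto and Fialkow [5]. Razborov [23] uses squaring and a telescoping sum to show that bounded independence fools DNF formulas. Growing a basis of prefixes while controlling the accumulation of error appears in the work of Liu and Moitra [18], who assume conditional samples. Lemma 5 is a standard determinant argument, close to the analysis of reduced bases in [2]. Parities are a standard source of lower bounds for conjunctions [8]. The new step is Lemma 4, which transfers an unknown low-dimensional approximation of the true population to every population consistent with a small set of feasible pages.

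## 7 Conclusions

We showed that the exponential query barrier at $1-1/e$ does not apply to click models for ranking. One algorithm learns the value of every page from quasi-polynomially many impressions for Markovian users and shallow cascades, and from $\exp(\tilde O(n^{1/3}))$ impressions in general.

Three questions remain. We do not know whether the exponent in Theorem 7 can be made independent of $K$ for fixed $\varepsilon$. Our probes move ads between positions, so they do not handle assignments in which the stop set itself depends on the position. Finally, we do not know whether every population has quasi-polynomial rank. A proof would imply that no union of polynomially many rectangles approximates the inner product function on uniform inputs, and hence a superlogarithmic Arthur–Merlin communication lower bound, a long-standing challenge [9].

## Appendix A: Proofs

*Proof of Proposition 2.* Any polynomial within $1/3$ of $\mathbf 1[j=0]$ on $\{0,\dots,K\}$ has degree $\Omega(\sqrt K)$ [21]. By linear programming duality, there are an integer $d=\Omega(\sqrt K)$ and a function $\psi$ on $\{0,\dots,K\}$ that is orthogonal to all polynomials of degree at most $d$ and satisfies $\sum_j|\psi(j)|=1$ and $\psi(0)\ge1/3$. Let $\pi^+$ and $\pi^-$ be twice its positive and negative parts. These are probability distributions with the same first $d$ moments, and $\pi^+(0)\ge2/3$ while $\pi^-(0)=0$.

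Fix a set $O$ of $K$ ads. A user of type $j$ never abandons the page. She clicks on each ad in $O$ with probability $j/K$, and on each other ad with probability $1/2$. Let $\mu_O^\pm$ draw the type from $\pi^\pm$. A page with ad set $U$ receives no click with probability

$$2^{-|U\setminus O|}\ \mathbb E_{j\sim\pi^\pm}\left[(1-j/K)^{|U\cap O|}\right].$$

For $U=O$, this is at least $2/3$ under $\mu_O^+$ and at most $1/e$ under $\mu_O^-$. The gap exceeds $1/4$. So for every $O$, the algorithm's transcripts under the two populations must have total variation distance at least $1/3$.

If $|U|\le d$, the two probabilities are equal. Otherwise they differ by at most $2^{-|U\setminus O|}$. Now choose $O$ uniformly at random. By Hoeffding's comparison of sampling with and without replacement, $\mathbb E_O[2^{-|U\setminus O|}]\le(3/4)^{|U|}$. The pages are chosen independently of $O$, so after $T$ impressions the total variation distance is at most $T(3/4)^d$ on average over $O$. Hence $T\ge\frac13(4/3)^d$. □

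*Proof of Theorem 8.* Choose a set $O$ of $j$ ads uniformly at random. Every user abandons the page after position $j$, and not before. The types are the subsets $Y\subseteq O$ of odd size, all equally likely. Type $Y$ has click probability $1$ on $Y$, $0$ on $O\setminus Y$, and $1/2$ outside $O$.

Let $U$ be the set of ads in the first $j$ positions. If $U=O$, a click is certain. Otherwise $U\cap O$ is a proper subset of $O$, so the events $a\in X_u$ for $a\in U$ are independent and each has probability $1/2$. The click probability is then $1-2^{-|U|}\le1-2^{-j}$, and it does not depend on $O$.

Until the algorithm first plays $U=O$, its run can therefore be coupled with a run in which all click probabilities are $1/2$. That run is independent of $O$. So the algorithm plays $O$ within $T$ rounds with probability at most $T/\binom nj\le1/2$. Its regret, averaged over $O$, is at least $2^{-j}T/2$. □

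*Proof of Theorem 9.* We use the following result of [16]: a Boolean circuit of size $s'$ and depth $d'$ on uniform bits has Fourier weight at most $2s'\,2^{-t^{1/d'}/20}$ above degree $t$.

Represent a coin of bias $p$ as $\mathbf 1[\zeta<p]$, with $\zeta$ uniform in $[0,1]$. Truncate each $\zeta$ to $\ell=\lceil\log_2(4s/\delta^2)\rceil$ binary digits. The probability that any coin changes is at most $\delta^2/4$, so each $z_R$ moves by at most $\delta/2$ in $L_2$.

A truncated coin is a DNF formula with $O(\ell)$ terms in its digits. Thus the modified $z_R$ is computed by a circuit of depth at most $d+3$ and size $s'=O(s\ell)$ on at most $s\ell$ uniform bits. By [16], it is within $\delta/2$ of a polynomial in these bits of degree $t=\lceil(20\log_2(8s'/\delta^2))^{d+3}\rceil$. The space of such polynomials does not depend on $R$, and its dimension is at most $(s\ell+1)^t=\exp(O(\log^{d+4}(s/\delta)))$. Since $K\le n\le s$, Theorem 3 gives the bound on impressions. □

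*Proof of Theorem 10.* Let $r=\lceil n^{2/3}\rceil$. Given $R\subseteq\mathcal A$, we build a set $F\subseteq R$, initially empty, and a set $W$ of unexamined ads, initially $\mathcal A$. Call a user *large* if $X_u\cap F=\emptyset$ and $|X_u\cap W|>r$. While large users have probability more than $\delta^2/4$, do the following:

1. Choose the ad $a\in W$ that maximizes $\mathbb P[u\text{ is large and }a\in X_u]$, breaking ties in a fixed order.
2. Remove $a$ from $W$. If $a\in R$, add it to $F$.

The set of large users only shrinks. By averaging, the chosen ad lies in the stop sets of at least an $r/n$ fraction of them. So each addition to $F$ multiplies their probability by at most $1-r/n$, and at the end

$$|F|\le t:=\lceil(2n/r)\ln(2/\delta)\rceil .$$

Running the procedure with the final $F$ in place of $R$ produces exactly the same steps. Hence $F$ determines the final $W$, and also the event

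$$G_F=\{X_u\cap F=\emptyset\ \text{ and }\ |X_u\cap W|\le r\}.$$

Let $p$ be the polynomial in $(\ast)$ for $r$ and $\delta/2$, and let $d$ be its degree. We compare $z_R$ with $\mathbf 1_{G_F}\cdot p(|X_u\cap R|)$.

- If $X_u$ meets $F$, both functions vanish.
- On $G_F$ we have $|X_u\cap R|\le r$, because $R\subseteq F\cup W$. There the functions differ by at most $\delta/2$.
- The remaining users are large. They have probability at most $\delta^2/4$, and on them the functions differ by at most 1.

The $L_2$ distance is therefore at most $\delta$. The approximation lies in the span of the functions $\mathbf 1_{G_F}z_A$, where $F$ ranges over the possible outcomes of the procedure and $|A|\le d$. This span has dimension at most $(n+1)^{t+d}=n^{O(n^{1/3}\log(1/\delta))}$.

Theorem 3 now gives the offline bound. The set of all populations is convex, so Theorem 6, applied with $M=1$ and $\varepsilon/3$, gives the online bound. □
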